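# When does the Robbins–Monro algorithm forget its past?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mixing coefficients of the Robbins–Monro iterates, with steps $a/n$ and i.i.d. errors. For a linear regression function of slope $\mu>0$ and nondegenerate, bounded, integer-valued errors, the past is forgotten if and only if $a\mu$ is an integer. For binary responses, with a distribution function $F$ that is $C^1$ near the root $\theta$ and $aF'(\theta)>1/2$, the first $n$ steps are forgotten at time $n\log n\,(\log\log n)^{1+o(1)}$. The proof also answers a question of Liu and Sawhney on Egyptian fractions.

Mathematics Subject Classification: 62L20, 60J10, 11D68.
Key words: stochastic approximation, mixing, binary responses, unit fractions.

## 1 Introduction

Robbins and Monro [11] proposed to find the root $\theta$ of an equation $R(x)=\tau$ from observations $\widetilde R(x,\xi)$ with mean $R(x)$, by means of the recursion

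$$X_{k+1}=X_k-\frac ak\big(\widetilde R(X_k,\xi_k)-\tau\big).\tag{1}$$

Their main example was the estimation of a quantile from binary responses. Almost sure convergence is due to Blum [6]. The size of $X_n-\theta$ under dependent errors has been studied extensively; see [1] and [7] for recent results.

Dahmani and Ait Saidi [9] considered strongly mixing additive errors. They expressed $X_{n+1}-\theta$ through the partial sums of

$$Z_i=\frac ai\prod_{k\le i}\Big(1-\frac ak\,\frac{R(X_k)}{X_k-\theta}\Big)^{-1}\xi_i\tag{2}$$

and asserted that $(Z_i)$ inherits the mixing of $(\xi_i)$. Since the weights involve all earlier iterates, this can fail (Remark 2). It raises a question about the algorithm itself. If the errors are independent, do the late iterates become independent of the first $n$ steps, and how long does this take?

For Gaussian errors and a linear $R$ with $c=aR'>1/2$, the correlation of $X_n$ and $X_N$ is of order $(n/N)^{c-1/2}$. The past is then forgotten as soon as $N/n\to\infty$. On the other hand, a stationary autoregression with discrete innovations need not be strongly mixing (Andrews [2]). We know of no earlier answer for (1) with discrete observations.

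We show that the answer is arithmetic. In the linear model with bounded integer errors, it depends on whether $c$ is an integer (Theorem 1). In the binary-response model, under the usual condition for the rate $n^{-1/2}$, the forgetting time is $n\log n\log\log n$, up to a factor $(\log\log\log n)^{1+o(1)}$ in either direction (Theorem 2). The latter is our main result.

Its lower bound uses the scarcity of distinct subsums of the harmonic series, an idea of Bleicher and Erdős [4] (see also [3]). Its upper bound combines a coupling with the Fourier method for unit fractions of Croot [8], Bloom [5], and Liu and Sawhney [10]. For denominators of size $m$, Proposition 3.2 of [10] admits prime power factors up to $m/(\log m)^{3+o(1)}$. We need $m/(\log m)^{1+o(1)}$, and reach it by an induction on scales (Lemma 2). The resulting bound for Egyptian fractions is given at the end.

## 2 Algorithm and asymptotic study

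In (1), $a>0$ and $X_1$ are fixed numbers, and the $\xi_k$ are i.i.d. For $N\ge n$, consider the past $(X_k)_{k\le n+1}$ and the future $(X_k)_{k\ge N+1}$. Put

$$\alpha(n,N)=\sup|P(A\cap B)-P(A)P(B)|,$$

where $A$ is an event of the past and $B$ an event of the future. Let $\beta(n,N)$ be the total variation distance between the joint law of past and future and the product of their laws. Both coefficients are nonincreasing in $N$, and $\alpha\le1/4$, $\alpha\le\beta\le1$.

Theorem 1 uses the first of the following assumptions, and Theorem 2 uses the other two.

**H1:** $\tau=0$ and $\widetilde R(x,\xi)=\mu(x-\theta)+\xi$ with $\mu>0$. The $\xi_k$ are centred, bounded, integer-valued and not constant.

**H2:** $\widetilde R(x,\xi)=\mathbf 1\{\xi\le x\}$, and the distribution function $F$ of $\xi_k$ satisfies $F(\theta)=\tau\in(0,1)$.

**H3:** $F$ is $C^1$ in a neighbourhood of $\theta$, and $aF'(\theta)>1/2$.

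We write $\log_j$ for the $j$-fold iterated logarithm, $\|x\|$ for the distance from $x$ to $\mathbb Z$, $e(x)=e^{2\pi ix}$, and $d$ for the total variation distance between laws. The positive constants $C,\gamma$ may change from line to line.

Let $L(y)$ be the least common multiple of the positive integers up to $y$. The prime number theorem gives $\log L(y)\sim y$. Mertens' estimate gives, for $\sqrt x\le y\le x$ and with $q$ running over prime powers,

$$\frac1x\,\#\{k\le x:k\nmid L(y)\}\le\sum_{y<q\le x}\frac1q=O\Big(\frac{\log(2x/y)}{\log x}\Big).\tag{3}$$

For a Markov chain $X$, let $P_{m,N}(x,\cdot)$ be the law of $X_{N+1}$ given $X_{m+1}=x$. Take two copies $X,X'$ that are independent during the first $n$ steps. Afterwards, let each follow its own transition law given their joint past. The Markov property and the convexity of $d$ give, for $n\le m\le N$,

$$\beta(n,N)\le E\,d\big(P_{m,N}(X_{m+1},\cdot),P_{m,N}(X'_{m+1},\cdot)\big).\tag{4}$$

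We bound the right side with the following lemma, in which $W,\lambda,\sigma,r,\psi$ depend on an index tending to infinity.

**Lemma 1.** *Let $W$ take values in $\lambda\mathbb Z$ and have variance at most $\sigma^2$. Suppose that $\phi(t)=Ee(tW)$ satisfies*

$$|\phi(t)|\le e^{-\gamma\sigma^2t^2}+\psi(t)\qquad(|t|\le1/(2\lambda)),$$

*where $\gamma>0$ is fixed, $\psi\ge0$, and the integral of $\psi$ over this range is $o(1/\sigma)$. If $r\in\lambda\mathbb Z$ and $r/\sigma\to0$, then $d(W,W+r)\to0$.*

*Proof.* We may assume $r\ne0$, so that $\lambda\le|r|\le\sigma$. By Parseval's identity,

$$\sum_s\big(P(W=s)-P(W+r=s)\big)^2=\lambda\int_{|t|\le1/(2\lambda)}|\phi(t)|^2|1-e(rt)|^2dt\le C\lambda\Big(\frac{r^2}{\sigma^3}+\int\psi\Big),$$

which is $o(\lambda/\sigma)$. Fix $T\ge1$. At most $5T\sigma/\lambda$ lattice points lie within $(T+1)\sigma$ of $EW$. By the Cauchy–Schwarz inequality they contribute $o(1)$ to the distance. Each law gives the remaining points mass at most $T^{-2}$. Let $T\to\infty$. $\square$

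**Theorem 1.** *Assume (H1), put $c=a\mu$, and let $n\to\infty$.*

*(i) If $c$ is an integer and $N/n\to\infty$, then $\beta(n,N)\to0$.*

*(ii) If $c$ is not an integer, then $\inf_{N\ge n}\alpha(n,N)\to1/4$ and $\inf_{N\ge n}\beta(n,N)\to1$.*

*Proof.* (i) Put $Q(i)=\binom{i-1}{c-1}$. By induction,

$$\binom Nc(X_{N+1}-\theta)=-\frac ac\sum_{i\le N}Q(i)\xi_i.$$

Write $\xi_i=x_0+g\chi_i$, where $\chi_i$ is integer-valued with maximal span one. Then $|Ee(t\chi_i)|\le e^{-\gamma\|t\|^2}$. By (4) with $m=n$, $\beta(n,N)$ is at most the average over $r$ of $d(W,W+r)$, where

$$W=\sum_{n<i\le N}Q(i)\chi_i,\qquad r=\sum_{i\le n}Q(i)(\chi_i-\chi_i').$$

We have $\operatorname{Var}W\le\sigma^2:=CN^{2c-1}$ and $Er^2=O(n^{2c-1})$. Hence $r/\sigma\to0$ in probability.

For an integer $1\le h\le N/(4c)$, the difference of $Q$ of order $c-1$ and step $h$ equals $h^{c-1}$. Therefore

$$\|th^{c-1}\|^2\le C\sum_{0\le j<c}\|tQ(i+jh)\|^2.$$

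Summing over $N/2<i\le3N/4$ gives

$$\sum_{n<i\le N}\|tQ(i)\|^2\ge\gamma N\|th^{c-1}\|^2.$$

For $|t|\le1/2$, take the largest such $h$ with $|t|h^{c-1}\le1/2$. Then $\|th^{c-1}\|\ge\gamma\min(1,|t|N^{c-1})$, and so

$$|Ee(tW)|\le e^{-\gamma\sigma^2t^2}+e^{-\gamma N}.$$

Lemma 1 gives (i).

(ii) In this case

$$X_{N+1}-\theta=\prod_{k\le N}\Big(1-\frac ck\Big)\,(X_1-\theta-aS_N),\qquad S_N=\sum_{i\le N}w_i\xi_i,\quad w_i=\frac{(i-1)!}{\prod_{k\le i}(k-c)}.$$

Thus $X_{N+1}$ determines $S_N$. We claim that, for some prime $p$, the $p$-adic absolute value has an extension $|\cdot|_*$ to $\mathbb Q(c)$ with

$$|k-c|_*\ge1\qquad(k\in\mathbb Z).$$

If $c$ is not an algebraic integer, choose an extension with $|c|_*>1$. For transcendental $c$, one is given by $|\sum b_jc^j|_*=\max_j2^j|b_j|_p$.

If $c$ is an algebraic integer, its minimal polynomial $f$ has degree at least two. An irreducible integer polynomial of degree at least two has no root modulo infinitely many primes [12]. For such a prime, $|f(k)|_p=1$ for all $k\in\mathbb Z$. In a splitting field, every linear factor of $f(k)$ has absolute value at most one, hence exactly one. This proves the claim.

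It follows that $0<|w_i|_*\le|(i-1)!|_p\to0$, and that $|S_N-S_n|_*\le|n!|_p$ for $N\ge n$. Let $\mathcal B_n$ be the closed ball of radius $|n!|_p$ about $S_n$. By the ultrametric inequality it is also the ball of that radius about $S_N$. So this random ball is a function both of $X_{n+1}$ and of $X_{N+1}$.

The largest atom of the law of $\mathcal B_n$ tends to zero. Indeed, choose $\rho\in(0,1]$ such that distinct values of $\xi_1$ are at $|\cdot|_*$-distance at least $\rho$. Given $s$, choose indices $i_1<\dots<i_s$ with $|w_{i_{j+1}}|_*<\rho|w_{i_j}|_*$. Take $n\ge i_s$ so large that $|n!|_p<\rho|w_{i_s}|_*$. Given the other errors, distinct values of $(\xi_{i_1},\dots,\xi_{i_s})$ produce distinct balls. Every atom therefore has mass at most $(\max_xP(\xi_1=x))^s$.

Consequently some event determined by $\mathcal B_n$ has probability $1/2+o(1)$, which gives the assertion on $\alpha$. Also $\beta(n,N)\ge1-\sum_{\mathcal B}P(\mathcal B_n=\mathcal B)^2\to1$. $\square$

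**Remark 1.** In (H1), replace the linear function by a real analytic $R$ with $R'\ge\mu>0$. Then, for all but countably many $a$, every $X_{N+1}$ determines $\xi_1,\dots,\xi_N$. To see this, take two error sequences of length $N$ that first differ at step $i$. The differences $D_k$ of their trajectories satisfy $|D_{i+1}|\ge a/N$ and $|D_{k+1}|\ge(a\mu/N-1)|D_k|-Ca$. So $D_{N+1}$ is an analytic function of $a$ that is nonzero for large $a$, and it has only countably many zeros.

**Remark 2.** The sequence (2) need not be strongly mixing. Take $\theta=\tau=0$, $a=1/8$, $X_1=8$, and independent symmetric additive errors $\pm1$. Let $R$ be continuous, with $1\le R(x)/x\le2$, $R(x)=x$ outside $(7,8)$, and $R(57/8)\ne57/8$. Then $X_2=7-\xi_1/8$, and $X_k\le7$ for $k\ge3$. Hence $|Z_i|$ determines $\xi_1$ for every $i\ge2$. This concerns a step of the proof in [9]; it does not disprove the rate stated there.

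We now turn to binary responses.

**Theorem 2.** *Assume (H2) and (H3). Let $\varepsilon>0$, $t_n=n\log n\log_2n$ and $N=N(n)\ge n$, and let $n\to\infty$.*

*(i) If $N\le t_n(\log_3n)^{-1-\varepsilon}$, then $\alpha(n,N)\to1/4$ and $\beta(n,N)\to1$.*

*(ii) If $N\ge t_n(\log_3n)^{1+\varepsilon}$, then $\alpha(n,N)\to0$ and $\beta(n,N)\to0$.*

The proof needs three more lemmas. Fix $\delta\in(0,1]$ and define $\kappa$ by $(1+\kappa)^5=1+\delta$. Let $I(M)$ be the set of integers in $(M,(1+\delta)M]$. Let $\Pi_A$ be the set of primes in $(A,(1+\kappa)A]$, so that $|\Pi_A|\sim\kappa A/\log A$.

Call an integer *$A$-rich* if at least nine tenths of the primes in $\Pi_A$ divide it. Two such integers share at least four fifths of these primes. Hence, for large $A$,

$$\text{distinct $A$-rich integers differ by at least }e^{\kappa A/2}.\tag{5}$$

For a prime $p$ and a real $u$, put

$$\Sigma_p(u,M)=\sum_{j\in I(M),\ p\nmid j}\|u/j\|^2.$$

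If $g$ is a positive integer and $p\nmid g$, then $\Sigma_p(u/g,M/g)$ is the part of this sum taken over the multiples of $g$.

**Lemma 2.** *Let $\varepsilon>0$, let $A$ be large in terms of $\delta$ and $\varepsilon$, and let $M\ge A\log A\,(\log_2A)^{1+\varepsilon}$. For every prime $p$ and real $u$ with $\Sigma_p(u,M)\le A$, there is an $A$-rich integer $z$ with $|z-u|\le M$.*

*Proof.* Define

$$M_0(A)=A^5,\qquad M_{s+1}(A)=2A\,M_s(A'),\quad\text{where }A'=\frac{20}\kappa\log A.$$

We show by induction on $s$ that the conclusion holds for $M\ge M_s(A)$, provided $A$ is large in terms of $s$ and $\delta$. This suffices, because $M_3(A)=O(A\log A\log_2A\,(\log_3A)^5)$.

Let $s=0$. The interval $(M/A^4,(1+\kappa)M/A^4]$ contains two consecutive integers, hence an integer $g$ prime to $p$. For $v\in(\Pi_A\setminus\{p\})^4$, the integer $j(v)=gv_1v_2v_3v_4$ lies in $I(M)$ and is prime to $p$. Let $z(v)$ be a multiple of $j(v)$ nearest to $u$, so that $|z(v)-u|\le M$.

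Call $v$ good if $\|u/j(v)\|\le1/(10A)$. Each integer arises from at most 24 quadruples. So at most $2400A^3$ quadruples fail to be good, a proportion $o(1)$ of all of them.

Suppose that $v$ and $w$ are good and differ only in coordinate $i$. Then $|z(v)-z(w)|\le2M/(5A)$, while both integers are multiples of $j(v)/v_i>M/(2A)$. Hence $z(v)=z(w)$.

Now choose $v,w$ independently and uniformly, and pass from $v$ to $w$ by changing one coordinate at a time. Each of the five quadruples visited is uniformly distributed. With probability $1-o(1)$ they are all good, and then $z(v)=z(w)$. Thus $z(v)$ takes a single value $z$ on a proportion $1-o(1)$ of the quadruples. Their first coordinates all divide $z$, so $z$ is $A$-rich.

For the step from $s$ to $s+1$, we may assume that $M_{s+1}(A)\le M\le3M_{s+1}(A)$. Otherwise divide $u$ and $M$ by a suitable power $g$ of 2 (of 3 if $p=2$), and multiply the resulting $z$ by $g$. Then $2M<A^2$, so each $j\in I(M)$ has at most one prime factor in $\Pi_A$. Therefore

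$$\sum_{\ell\in\Pi_A\setminus\{p\}}\Sigma_p(u/\ell,M/\ell)\le A.$$

At most $A/A'=(1/20+o(1))|\Pi_A|$ of these terms exceed $A'$. Also $M/\ell\ge M_s(A')$. So, for at least nine tenths of the $\ell\in\Pi_A$, the induction hypothesis gives an $A'$-rich integer $z_\ell$ with $|\ell z_\ell-u|\le M$.

The integers $\ell z_\ell$ are $A'$-rich, and they differ by at most $2M<A^{10}=e^{\kappa A'/2}$. By (5) they coincide. Their common value is divisible by all these $\ell$, hence is $A$-rich. $\square$

The deduction of the next lemma from Lemma 2 follows the scheme of [5] and [10].

**Lemma 3.** *Fix $\delta\in(0,1]$, $\varepsilon>0$ and $\tau_0\in(0,1/2]$. Put*

$$\Lambda(m)=\log m\,\log_2m\,(\log_3m)^{1+\varepsilon},\quad y=\frac m{\Lambda(m)},\quad L=L(y),\quad\mathcal K=\{k\in I(m):k\mid L\}.$$

*Let $W=\sum_{k\in\mathcal K}B_k/k$, where the $B_k$ are independent Bernoulli variables with parameter $\tau\in[\tau_0,1-\tau_0]$. For large $m$, uniformly in $\tau$, the function $\phi(t)=Ee(tW)$ satisfies*

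$$|\phi(t)|\le e^{-\gamma t^2/m}\quad(|t|\le m),\qquad\int_{m<|t|\le L/2}|\phi(t)|\,dt\le m^{-2}.\tag{6}$$

*Proof.* Since $|1-\tau+\tau e(x)|^2=1-4\tau(1-\tau)\sin^2\pi x$, we have

$$|\phi(t)|\le\exp\Big(-4\tau_0\sum_{k\in\mathcal K}\|t/k\|^2\Big).\tag{7}$$

By (3), $(\delta/2+o(1))m$ elements of $\mathcal K$ exceed $(1+\delta/2)m$. For these $k$ and $|t|\le m$, we have $\|t/k\|\ge\delta|t|/(6m)$. This proves the first bound.

For a prime $p\le y$, let $q_p$ be the largest power of $p$ not exceeding $y$. Then $L=\prod_p q_p$ and $q_p>\sqrt y$. In particular, each $k\in\mathcal K$ is divisible by at most two of the $q_p$. Put $A=\max(4/\kappa,3/\tau_0)\log m$ and

$$\mathcal E(t)=\Big\{p\le y:\sum_{k\in\mathcal K,\ q_p\mid k}\|t/k\|^2>A\Big\}.$$

By (7), $|\phi(t)|\le m^{-6|\mathcal E(t)|}$.

Let $p\le y$ be a prime outside $\mathcal E(t)$. If $j\in I(m/q_p)$ and $p\nmid j$, then $j\le2m/\sqrt y\le y$, and hence $q_pj\in\mathcal K$. Thus $\Sigma_p(t/q_p,m/q_p)\le A$. Since $m/q_p\ge\Lambda(m)$, Lemma 2 applies with $\varepsilon/2$. It gives an $A$-rich multiple of $q_p$ within $m$ of $t$.

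As $e^{\kappa A/2}>2m$, (5) shows that this multiple is the same for all such $p$. Hence $t$ is within $m$ of a multiple of $L/\prod_{p\in\mathcal E(t)}q_p$.

It follows that $\mathcal E(t)\ne\emptyset$ when $m<|t|\le L/2$. It also follows that the $t\in[-L/2,L/2]$ for which $\mathcal E(t)$ is a given set of $i$ primes have measure at most $2m^{1+i}$. There are at most $m^i$ such sets. The integral in (6) is therefore at most $\sum_{i\ge1}2m^{1+2i-6i}\le m^{-2}$. $\square$

The responses $Y_k=\mathbf 1\{\xi_k\le X_k\}$ are dependent, but a thin set of them can be treated as independent. To prepare for this, fix $c_0\in(1/2,1)$ and a compact interval $U$, centred at $\theta$, on which $F$ is $C^1$ and $aF'\ge c_0$.

The responses are bounded, and $F-\tau$ has the sign of $x-\theta$ and is bounded away from zero outside each neighbourhood of $\theta$. Under these conditions Blum's theorem [6] gives $X_k\to\theta$ almost surely. So for $\eta>0$ there is $n_0\ge2$ with

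$$P(X_k\in U\text{ for all }k\ge n_0)\ge1-\eta.\tag{8}$$

Let $\Omega_k=\{X_j\in U\text{ for }n_0\le j\le k\}$ and $u_k=E[(X_k-\theta)^2;\Omega_k]$. Squaring (1) gives $u_{k+1}\le(1-2c_0/k)u_k+a^2/k^2$. Since $2c_0>1$, induction yields

$$u_k\le C_\eta/k\qquad(k\ge n_0).\tag{9}$$

**Lemma 4.** *Assume (H2) and (H3). For a finite set $G$ of indices, let $\widehat X$ be the chain (1) in which the response at each step $k\in G$ is replaced by an independent Bernoulli variable $B_k$ of parameter $\tau$. For every $\eta>0$ there is $\eta'>0$ such that, whenever $\sum_{k\in G}1/k\le\eta'$, the laws of the whole paths satisfy $d(X,\widehat X)\le3\eta$.*

*Proof.* Take $\eta'<1/n_0$, so that all elements of $G$ exceed $n_0$. Define an intermediate process $X^*$ by making the replacement at $k\in G$ only if $X^*_j\in U$ for $n_0\le j\le k$. By the chain rule and (9), the relative entropy of the law of $X$ with respect to that of $X^*$ is at most

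$$\sum_{k\in G}\frac{E[(F(X_k)-\tau)^2;\Omega_k]}{\tau(1-\tau)}\le C_\eta\,\eta'.$$

For small $\eta'$, Pinsker's inequality gives $d(X,X^*)\le\eta$. When built from the same variables, $X^*$ and $\widehat X$ coincide unless $X^*_k\notin U$ for some $k\ge n_0$. By (8), that has probability at most $2\eta$. $\square$

*Proof of Theorem 2.* (i) By monotonicity, take $N=\lfloor t_n(\log_3n)^{-1-\varepsilon}\rfloor$. Put

$$K=\lfloor(\log_3n)^{\varepsilon/2}\rfloor,\qquad J=\lceil2KN/n\rceil,$$

and let $\mathcal S$ be the set of subsums of $\sum_{j\le J}1/j$.

The terms with $j\mid L(J/\log J)$ have $\exp(O(J/\log J))$ subsums, since these subsums have that common denominator and are at most $1+\log J$. By (3), there are $O(J\log_2J/\log J)$ other terms. Hence

$$\log|\mathcal S|=O(J\log_2J/\log J)=o(\log n).$$

A nonzero difference of two elements of $\mathcal S$ has a numerator of size $e^{O(J)}$, with $O(J)$ prime factors. Only $O(J|\mathcal S|^2)=n^{o(1)}$ primes occur in this way. We can therefore choose a prime $p\in(n/(2K),n/K]$ that divides none of these numerators. Since $p>J$, reduction modulo $p$ is defined on $\mathcal S$, and it is injective there. Also $K\le N/p\le J$.

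By (1), $X_{N+1}$ determines $\sum_{k\le N}Y_k/k$. In the ring of rationals with denominator prime to $p$,

$$p\sum_{k\le N}\frac{Y_k}k\equiv\sum_{j\le N/p}\frac{Y_{jp}}j\pmod p.$$

The right side lies in $\mathcal S$, so $X_{N+1}$ determines it exactly. Put

$$V=\sum_{j\le K}\frac{Y_{jp}-\tau}j,\qquad V'=\sum_{j\le N/p}\frac{Y_{jp}-\tau}j.$$

Then $V'$ is a function of the future, and $V$ is a function of the past because $Kp\le n$.

Apply Lemma 4 to the multiples of $p$ up to $N$, whose reciprocal sum tends to zero. Since $K\to\infty$, the pair $(V,V')$ converges in law to $(\zeta,\zeta)$, where $\zeta=\sum_{j\ge1}(B_j-\tau)/j$.

The law of $\zeta$ has no atoms. Indeed, given the $B_j$ with $j$ not a power of 3, distinct values of the remaining sequence give distinct sums. If $x$ is a median of $\zeta$, the events $\{V\le x\}$ and $\{V'\le x\}$ show that $\alpha(n,N)\to1/4$.

For fixed $\rho>0$, the event $\{|V-V'|\le\rho\}$ has probability tending to one under the joint law. Under the product law, its limiting upper probability tends to zero with $\rho$. Hence $\beta(n,N)\to1$.

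(ii) Fix $\eta>0$. Take $n_0$ from (8) and $\eta'\le1$ from Lemma 4. Put

$$\delta=\eta'/2,\qquad m=\Big\lfloor\tfrac12t_n(\log_3n)^{1+\varepsilon}\Big\rfloor,\qquad N'=\lfloor(1+\delta)m\rfloor\le N.$$

Use the notation of Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$. Then $y\ge n$ for large $n$. Constants may now depend on $\eta$. Let

$$G=\{k\le m:k\nmid L\}\cup I(m).$$

All elements of $G$ exceed $n$. By (3),

$$\sum_{k\in G}\frac1k\le\Big(1+\log\frac my\Big)\sum_{y<q\le m}\frac1q+\delta=\delta+o(1)\le\eta'.$$

So $d(X,\widehat X)\le3\eta$, and the coefficients $\widehat\beta$ of $\widehat X$ satisfy $\beta\le\widehat\beta+9\eta$.

Run two copies $\widehat X,\widehat X'$ independently for $n$ steps. At the steps $n<k\le m$, give them the same $\xi_k$ and $B_k$. Put $D_k=\widehat X_k-\widehat X'_k$. The responses of the two copies can differ only at indices dividing $L$. Hence

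$$D_{m+1}/a\in L^{-1}\mathbb Z.\tag{10}$$

Let $\Omega'_k$ be the event that both copies lie in $U$ at all times from $n_0$ to $k$. Then $P(\Omega'_{m+1})\ge1-8\eta$. Put $v_k=E[D_k^2;\Omega'_k]$. Since no replacement occurs in the first $n$ steps, (9) gives $v_{n+1}\le C/n$.

Let $n<k\le m$. If $k\in G$, then $D_{k+1}=D_k$. If $k\notin G$, the responses differ with conditional probability $\pi_k=|F(\widehat X_k)-F(\widehat X'_k)|$, and in that case $D_{k+1}^2=(|D_k|-a/k)^2$. Fix $\nu\in(1,2c_0)$. On $\Omega'_k$, the conditional expectation of $D_{k+1}^2$ is then

$$D_k^2-\frac{2a\pi_k|D_k|}k+\frac{a^2\pi_k}{k^2}\le\Big(1-\frac{2c_0}k\Big)D_k^2+\frac{C|D_k|}{k^2}\le\Big(1-\frac\nu k\Big)D_k^2+\frac C{k^3}.$$

Because $\sum_{j\in G}1/j\le1$, the product of the factors $1-\nu/j$ over $j\in(k,m]\setminus G$ is at most $C(k/m)^\nu$. As $1<\nu<2$ and $m/n\to\infty$, we obtain

$$v_{m+1}\le Cm^{-\nu}\Big(n^{\nu-1}+\sum_{k>n}k^{\nu-3}\Big)=o(1/m).$$

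So there is a sequence $\rho_n\to0$ with

$$P\big(|D_{m+1}|>\rho_nm^{-1/2}\big)\le8\eta+o(1).\tag{11}$$

All the steps in $I(m)$ use independent Bernoulli responses. Thus

$$\widehat X_{N'+1}=\widehat X_{m+1}-aW+W',$$

where $W$ is the variable of Lemma 3 and the three terms are independent. The transition laws from two points $x,x'$ are therefore at distance at most $d(W,W+(x-x')/a)$.

We have $\operatorname{Var}W\le1/m$. By (6), Lemma 1 applies with $\lambda=1/L$ and $\sigma=m^{-1/2}$. Together with (4), (10) and (11), it gives $\widehat\beta(n,N')\le8\eta+o(1)$. Hence $\limsup\beta(n,N)\le17\eta$, and $\eta$ was arbitrary. $\square$

**Application. Denominators of Egyptian fractions.**

Let $D(b)$ be the least integer such that every fraction $h/b$ with $1\le h<b$ is a sum of distinct unit fractions with denominators at most $D(b)$. Bleicher and Erdős [4] showed that $D(b)\ge b\log b\,(\log_2b)^{1-o(1)}$ for primes $b$. Liu and Sawhney [10, Theorem 1.5], improving on Yokota [13], proved $D(b)\le b\log b\,(\log_2b)^{3+o(1)}$. They asked for the exponent $1+o(1)$ in place of $3+o(1)$. Lemma 3 gives it.

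**Corollary.** *For every $\varepsilon>0$, as $b\to\infty$,*

$$D(b)=O\big(b\log b\,\log_2b\,\log_3b\,(\log_4b)^{1+\varepsilon}\big).$$

*Proof.* Take $\delta=1$ and $\tau_0=1/10$ in Lemma 3. We first show that, for large $m$, every $s\in L^{-1}\mathbb Z\cap[1/10,1/2]$ is a sum of distinct $1/k$ with $m<k\le2m$.

By (3), $\sum_{k\in\mathcal K}1/k\to\log2$, so we can choose $\tau\in[1/10,9/10]$ with $EW=s$. Fourier inversion gives

$$L\,P(W=s)=\int_{-L/2}^{L/2}\phi(t)e(-ts)\,dt.$$

For $t=v\sqrt m$ with $v$ bounded, Taylor's formula shows that the integrand is $\exp(-2\pi^2v^2m\operatorname{Var}W)+o(1)$, uniformly in $s$. Since $m\operatorname{Var}W\le1$, and (6) controls the other values of $t$, the integral is at least $\gamma\sqrt m$ for large $m$. Thus $P(W=s)>0$.

We finish by clearing the denominator $b$, as in [10]. Take $m=\lceil2\Lambda(\log b)\log b\rceil$, so that $L=b^{2+o(1)}$. Since $b/L\to0$, there is $x\in L^{-1}\mathbb Z$ with $s=h-bx\in[1/10,1/2]$. Then

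$$\frac hb=\frac sb+x,\qquad\frac1{2b}\le x<1,$$

and $s/b$ has an expansion with denominators in $(bm,2bm]$.

If $x>1/2$, split off one of the terms $1/2$ or $1/3$ so as to leave a number in $[1/10,1/2]$. As $6\mid L$, we may thus assume $x\le1/2$. The integer $g=\lceil1/(10x)\rceil$ satisfies $g\le b/2$ and $gx\in[1/10,1/2]$. Expanding $gx$ and dividing by $g$ represents $x$ with denominators in $(m,bm]$. All the denominators used are distinct, so $D(b)\le2bm$. $\square$
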